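# The Limits of Homomorphism Constraints for Permutation Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buchheim and Jünger described the convex hull of any permutation group by homomorphism constraints. These are inequalities with non-negative integer coefficients and right hand side $t-1$. We show that for groups on $n$ points, the value of $t$ needed for a complete description is $n^{n^2/2}\,2^{-O(n^2)}$ in the worst case. The lower bound is attained by automorphism groups of explicit sparse graphs, and it also holds for the coefficients of a single facet. Moreover, we prove the conjecture of Buchheim and Jünger that separating homomorphism constraints is NP-hard for $t=2$, and we extend this result to every fixed $t\ge2$.

*Key words:* permutation groups, permutation polytopes, facet coefficients, separation

## 1 Introduction

A linear function on a permutation group $G$ can be optimized over the permutation polytope $P_G$, the convex hull of the corresponding permutation matrices. Extending their work on graph automorphisms [3], Buchheim and Jünger [4] described this polytope by *homomorphism constraints*. Such a constraint states that no group element uses $t$ members of a given multiset of point-image pairs. We call $t$ its *level*.

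The description in [4] admits all levels, whereas the accompanying branch & cut-algorithm uses only $t\le2$. This leaves two questions. How large must $t$ be to obtain $P_G$? And can the constraints of small level be separated efficiently? For $t=2$, separation is conjectured to be NP-hard in [4, Sect. 4.1].

Our main result answers the first question. For all large $n$, the largest level needed by a group on $n$ points lies between
$$\left(\sqrt n/444\right)^{n^2}\quad\text{and}\quad\left(\sqrt n\right)^{n^2}.$$
The upper bound follows from Hadamard's inequality, so the group structure saves at most a constant factor per variable. The lower bound holds for automorphism groups of graphs, the original application, although level two already gives an exact integer programming formulation for them.

The closest earlier result concerns arbitrary 0/1-polytopes. In dimension $d$, their largest facet coefficient is $d^{d/2}2^{-O(d)}$. This follows from work of Alon and Vũ [1], who build on Håstad [6]; see [11, Sect. 5]. We borrow their idea of gaining a factor $2^{|\alpha|-1}$ for each non-empty subset $\alpha$ of a ground set. However, they can choose the vertices freely. Ours must form a group, and we must exploit almost all of the $n^2$ coordinates with only $n$ points. For permutation polytopes, exponentially many facets are known in the case of alternating groups [5,7] and of certain cyclic groups [2]. We know of no earlier determination of the worst-case level.

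We also settle the second question. For every fixed $t\ge2$, separation at level $t$ is NP-hard, even for groups of exponent two and polynomial order, and even if all constraints of lower level are satisfied.

Sect. 2 contains the definitions and the hardness proof. In Sect. 3, we state the main theorem and prove its upper bound. The groups giving the lower bound are constructed in Sect. 4.

## 2 The Separation Problem

Let $G$ be a permutation group on a set $X$ of $n$ points. A permutation $\pi$ *uses* the pair $(i,j)\in X^2$ if $\pi(i)=j$. Its matrix $M(\pi)\in\mathbf R^{X^2}$ is the incidence vector of the pairs it uses. For an affine function $f$, we abbreviate $f(M(\pi))$ by $f(\pi)$. We write $[m]=\{1,\dots,m\}$.

For a multiset $I$ of pairs, let $x(I)=\sum_{(i,j)\in I}x_{ij}$. Elements of multisets are always counted with multiplicity. The inequality
$$H_{I,t}\colon\quad x(I)\le t-1$$
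is a *homomorphism constraint of level $t$* if no member of $G$ uses $t$ elements of $I$, i.e., if it is valid for $P_G$. Its slack then takes values in $\{0,\dots,t-1\}$ on $G$.

Let $Q_t(G)$ be the set of doubly stochastic matrices satisfying all homomorphism constraints of level at most $t$. Finitely many of these constraints suffice: level one forces $x_{ij}=0$ for all pairs not used by any member of $G$, and every other pair has multiplicity less than $t$ in $I$.

**Problem 1** *Given generators of a permutation group $G$ and a rational doubly stochastic matrix $\overline x$, decide whether $\overline x$ violates a homomorphism constraint of level $t$.*

**Theorem 2** *For every fixed $t\ge2$, Problem 1 is NP-complete. It remains NP-hard if $\overline x\in Q_{t-1}(G)$ and $G$ has exponent two, $t+1$ orbits, and order at most $n^{(t+1)/2}$.*

For $t=2$, the inequalities arising in the proof are cycle inequalities of Sontag and Jaakkola [10] on a triangle. They also occur as facets for cyclic groups with three orbits [2]. The separation algorithm of [10] is efficient when the two-colorings defining these inequalities come from a given list, and the hardness results of [9] concern the choice of a cycle. Here the cycle is fixed, and the difficulty lies in the colorings.

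**PROOF.** If $\overline x$ is positive on a pair not used by any member of $G$, the answer is yes. Otherwise, it suffices to guess a multiset $I$ with multiplicities below $t$. Its validity can be checked from the orbits of $G$ on $X^t$, which are computable in polynomial time. So Problem 1 belongs to NP.

We reduce from NOT-ALL-EQUAL 3SAT, which is NP-complete [8]. This problem asks for a truth assignment giving every clause of three literals both a true and a false literal. By a *symbol* we mean a literal or one of two complementary constants $\bot,\top$. Identify the symbols with distinct elements of a smallest possible group $A=\mathbf Z_2^d$. Let $\mathcal H\subseteq A^3$ consist of the clauses and of all triples of symbols having two complementary entries. Put $h_0=(\bot,\bot,\bot)$.

A *coloring* $\varphi$ consists of three maps $\varphi_1,\varphi_2,\varphi_3\colon A\to\{0,1\}$. A triple $(a_1,a_2,a_3)$ is *monochromatic* if $\varphi_1(a_1)=\varphi_2(a_2)=\varphi_3(a_3)$. Call $\varphi$ *good* if $h_0$ is monochromatic but no member of $\mathcal H$ is.

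A good coloring exists if and only if the instance has a solution. Indeed, a solution yields a good coloring with three equal maps. Conversely, let $\varphi$ be good, where we may assume that $h_0$ has color $0$. The triple $(\top,\bot,\bot)$ and its rotations show that $\varphi_k(\top)=1$ for all $k$. For a literal $\ell$ and $k\ne k'$, we have $\varphi_k(\ell)\ne\varphi_{k'}(\overline\ell)$, as otherwise a constant in the third position would complete a monochromatic member of $\mathcal H$. Hence the three maps agree on literals and give complementary literals different colors. They thus define a solution.

Now let $X$ be the disjoint union of three copies $O_1,O_2,O_3$ of $A^2$ and $t-2$ copies $W_1,\dots,W_{t-2}$ of $A$. Define
$$G=\Big\{(a_1,a_2,a_3,a_4,w_1,\dots,w_{t-2})\in A^{t+2}\ \Big|\ \sum_j w_j=a_4-a_1\Big\}.$$
An element acts on $O_k$ by adding $(a_k,a_{k+1})$ and on $W_j$ by adding $w_j$. This group has order $|A|^{t+1}$ and satisfies the stated restrictions. For $h=(a_1,a_2,a_3)$, let $\pi_h$ be the element with $a_4=a_1$ and all $w_j=0$. Set
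$$\overline x=\frac1{|\mathcal H|-1}\Big(\sum_{h\in\mathcal H}M(\pi_h)-M(\pi_{h_0})\Big).\tag{1}$$
All row and column sums are one. On each orbit, $\pi_{h_0}$ agrees with $\pi_h$ for some rotation $h$ of $(\top,\bot,\bot)$, so $\overline x\ge0$.

For a coloring $\varphi$, put $\varphi_4=\varphi_1$. Let $I_\varphi$ contain, for $k=1,2,3$, the pairs $(0,(a,b))\in O_k^2$ with $\varphi_k(a)=1$ and $\varphi_{k+1}(b)=0$. Then $\pi_h$ uses no pair of $I_\varphi$ if $h$ is monochromatic, and exactly one otherwise. By (1),
$$\overline x(I_\varphi)>1\iff\varphi\text{ is good}.\tag{2}$$

Suppose that $\varphi$ is good. Obtain $I$ from $I_\varphi$ by adding the pair $(0,0)$ of each $W_j$, so that $\overline x(I)>t-1$. Every $\pi_h$ uses at most $t-1$ pairs of $I$. Any other member of $G$ misses one of the $t-2$ added pairs. It uses at most two pairs of $I_\varphi$, since it cannot use one in both $O_1$ and $O_2$. Thus $H_{I,t}$ is a violated homomorphism constraint.

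Conversely, let $\overline x$ violate a homomorphism constraint $H_{I,t'}$ with $t'\le t$. We show that $t'=t$ and that a good coloring exists, which completes the proof. We may delete from $I$ all pairs on which $\overline x$ vanishes. Then $I$ splits into a multiset $I_0$ of pairs within the orbits $O_k$ and multisets $I_j$ of diagonal pairs in $W_j$.

Assume that $I_j$ is empty for some $j\ge1$. On $O_k$, the matrix $\overline x$ is a convex combination of translations, given by a probability distribution $p_k$ on $A^2$. By (1), the second marginal of $p_k$ is the first marginal of $p_{k+1}$ for $k=1,2$. Drawing the entries successively, we obtain a random tuple $(a_1,\dots,a_4)$ in which each $(a_k,a_{k+1})$ has distribution $p_k$. Extend it to a member of $G$ by setting $w_j=a_4-a_1$ and all other $w_{j'}=0$. The expected permutation matrix belongs to $P_G$ and agrees with $\overline x$ on $I$, a contradiction.

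Hence $m=\sum_{j\ge1}|I_j|\ge t-2$. Every $\pi_h$ uses all these $m$ pairs, and therefore at most $r=t'-1-m$ elements of $I_0$. We have $0\le r\le1$ and $\overline x(I_0)>r$. If $r=0$, then (1) gives $\overline x(I_0)=0$, which is impossible. So $r=1$ and $t'=t$.

Replace each pair $(y,y')$ of $I_0$ by $(0,y'-y)$, which is used by the same group elements. Every such pair is used by some $\pi_h$, so $I_0$ has no repeated elements. Let $\varphi_k(a)=1$ if and only if $I_0$ contains a pair $(0,(a,b))\in O_k^2$. For any such pair we have $\varphi_{k+1}(b)=0$, since otherwise some $\pi_h$ would use two elements of $I_0$. Thus $I_0\subseteq I_\varphi$, and $\varphi$ is good by (2). $\square$

The groups in this proof can be listed in polynomial time, so separation from $P_G$ itself is a linear program of polynomial size. It is the restriction to a small level that makes these instances hard.

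## 3 The Level of a Permutation Group

Define the *level* $\tau(G)$ as the least $t$ with $Q_t(G)=P_G$. The usual determinant argument bounds it from above.

**Theorem 3** *If $P_G$ has dimension $d$, then $\tau(G)\le n^{(d+3)/2}+1$. In particular, $\tau(G)\le n^{n^2/2}$ for $n\ge3$.*

**PROOF.** The linear span of $P_G$ has dimension $d+1$. Choose $d+1$ coordinates that determine all others on this span. By Cramer's rule, the span is described by equations $a^\top x=0$, and the facets by inequalities $a^\top x\le0$ in the chosen coordinates. Up to sign, the non-zero coefficients are minors of order at most $d+1$ of the matrix with rows $M(\pi)$, $\pi\in G$.

These rows have length $\sqrt n$. By Hadamard's inequality, all coefficients are at most $\Delta=\lfloor n^{(d+1)/2}\rfloor$ in absolute value. Write each equation as two inequalities, and add $\Delta\sum x_{ij}=\Delta n$ to all inequalities. This yields homomorphism constraints of level $\Delta n+1$. The second claim follows from $d\le(n-1)^2$. $\square$

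For an Abelian group, the matrices $M(\pi)$ are simultaneously diagonalizable over $\mathbf C$. Then $d<n$ and $\tau(G)\le n^{n/2+1}+1$. For general groups, however, the second bound of Theorem 3 is nearly attained.

**Theorem 4** *For every sufficiently large $n$, there is a simple graph with $n$ vertices and at most $4n$ edges whose automorphism group $G$, acting on the vertices, satisfies*
$$\tau(G)\ge\left(\sqrt n/444\right)^{n^2}.$$
*Moreover, $P_G$ has a facet such that every integer inequality defining it has a coefficient of at least this absolute value.*

**Corollary 5** *The maximal level of a permutation group on $n$ points is $n^{n^2/2}\,2^{-O(n^2)}$.*

## 4 The Construction

We now prove Theorem 4. We will find a non-empty face $F$ of $P_G$, two group elements $\pi_{\rm in},\pi_{\rm out}$ whose matrices lie outside $F$, and a large number $\rho$ such that
$$f(\pi_{\rm out})=\rho\,f(\pi_{\rm in})\quad\text{for every affine function $f$ vanishing on $F$.}\tag{3}$$
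An integer slack function that vanishes on $F$ but not at $\pi_{\rm in}$ must then be at least $\rho$ at $\pi_{\rm out}$.

In Sect. 4.1, we construct two bases of a space of $s\times s$ matrices that are related by a triangular matrix with large diagonal. In Sect. 4.2, their fourth tensor powers give a linear system with a gain of order $s^2$ in each of about $9s^8$ steps. In Sects. 4.3 and 4.4, we encode this system using about $3s^4$ points. The product form of the equations is what allows us to select them with only $O(s^3)$ additional points.

### 4.1 Two Bases

**Lemma 6** *For all large $s$, there are an integer $N\le s^2$ with $N=s^2-O(s^{3/2})$, matrices $u_1,\dots,u_N,v_1,\dots,v_N\in\mathbf R^{s\times s}$, and a set $\mathcal R$ of $s\times s$ permutation matrices with the following properties.*

*(a) The $u_a$ are linearly independent, and their span $W$ meets the span of $\mathcal R$ only in $0$.*

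*(b) Each of the matrices $0,\pm u_a,\pm v_a$ equals $P-R$ for some permutation matrix $P$ and some $R\in\mathcal R$.*

*(c) We have $v_a=\sum_{a'\le a}\mu_{aa'}u_{a'}$ with non-negative integers $\mu_{aa'}$, and*
$$\prod_{a=1}^N\mu_{aa}\ge\Big((1-o(1))\frac{\sqrt s}{4}\Big)^N.$$

**PROOF.** Let $q=\lceil3\sqrt s\rceil$ and $p=\lfloor(s-q-1)/2\rfloor$. Choose $k=2^h$ with $p/2\le k<p$. For the cells $(i,j)\in[2p]^2$, consider the linearly independent matrices
$$E_{ij}=-(e_i-e_{i+1})(e_j-e_{j+1})^\top,$$
where the $e_i$ are the unit vectors of $\mathbf R^s$. Adding $E_{ij}$ to a permutation matrix with ones at $(i,j)$ and $(i+1,j+1)$ exchanges rows $i$ and $i+1$.

For each $(\varepsilon,\delta)\in\{1,2\}^2$, list the $p^2$ cells
$$\big(2l+\varepsilon,\ 2((l+r)\bmod p)+\delta\big),\qquad0\le l,r<p,$$
by increasing $rp+l$. Modulo $p$, each step increases $l$ by one. It increases $l+r$ by one, or by two when $r$ changes. Since $k<p$, any $k$ consecutive cells lie in distinct rows and distinct columns. By parity, the supports of their matrices $E_{ij}$ occupy disjoint rows and disjoint columns.

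Cut each of the four lists into $\lfloor p^2/k\rfloor$ *segments* of $k$ consecutive cells, discarding the rest. The number of segments is $J=4\lfloor p^2/k\rfloor\le4s\le\binom q2$. For each segment $C$, choose a permutation matrix $R_C$ with ones at $(i,j)$ and $(i+1,j+1)$ for all $(i,j)\in C$. On the last $q$ indices, let it act as a transposition, using different transpositions for different segments. Put
$$R'_C=R_C+\sum_{(i,j)\in C}E_{ij},$$
and let $\mathcal R$ consist of all $R_C$ and $R'_C$. If $S$ is the sum of any subset of the matrices $E_{ij}$ of $C$, then both $R_C+S$ and $R'_C-S$ are permutation matrices. Hence $S$ and $-S$ have the form required in (b).

Within a segment, rename the $k$ matrices as $E_\beta$, $\beta\subseteq[h]$. The matrices $w_\alpha=\sum_{\beta\supseteq\alpha}E_\beta$, $\alpha\subseteq[h]$, form another basis of their span. For $\alpha\ne\emptyset$, define
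$$u_\alpha=(-1)^{|\alpha|-1}w_\alpha,\qquad v_\alpha=\sum_{\beta\colon|\alpha\cap\beta|\text{ odd}}E_\beta.$$
Number these matrices segment by segment, and by increasing $|\alpha|$ within each segment. This gives $N=J(k-1)=4p^2-O(p)=s^2-O(s^{3/2})$ matrices of each kind. We have $N\le4p^2\le s^2$, and (b) holds.

Each $R_C$ has a non-zero entry at which all $E_{ij}$ and all other $R_{C'}$ vanish. So the matrices $R_C$ and $w_\alpha$ of all segments together are linearly independent. As $R'_C=R_C+w_\emptyset$, we obtain (a).

Finally,
$$v_\alpha=\sum_{\emptyset\ne\gamma\subseteq\alpha}2^{|\gamma|-1}u_\gamma,$$
because the coefficient of $E_\beta$ on the right is
$$\sum_{\emptyset\ne\gamma\subseteq\alpha\cap\beta}(-2)^{|\gamma|-1}=\frac{1-(-1)^{|\alpha\cap\beta|}}2.$$
The diagonal coefficients of one segment have product $2^{hk/2-(k-1)}\ge(\sqrt k/2)^{k-1}$. Since $k\ge(1-o(1))s/4$, this proves (c). $\square$

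### 4.2 A Linear System

Order the words $\mathbf a=(a_1,\dots,a_4)\in[N]^4$ lexicographically. Denote the first word by $\mathbf 1$, the last by $\mathbf N$, and the successor of $\mathbf a$ by $\mathbf a^+$. Consider the Kronecker products
$$U_{\mathbf a}=u_{a_1}\otimes\dots\otimes u_{a_4},\qquad V_{\mathbf a}=v_{a_1}\otimes\dots\otimes v_{a_4}.$$
For nine linear functions $g_1,\dots,g_9$ on the space of $s^4\times s^4$ matrices, we examine the system
$$\begin{aligned}g_{c+1}(U_{\mathbf a})&=g_c(V_{\mathbf a})&&\text{for all }c\in[8]\text{ and all }\mathbf a,\\ g_1(U_{\mathbf a^+})&=g_9(V_{\mathbf a})&&\text{for all }\mathbf a\ne\mathbf N.\end{aligned}\tag{4}$$

**Lemma 7** *There is an integer*
$$\rho\ge\Big((1-o(1))\frac{s^2}{256}\Big)^{9N^4}$$
*such that every solution $g$ of (4) satisfies $g_9(V_{\mathbf N})=\rho\,g_1(U_{\mathbf 1})$. Moreover, there is a solution $g^*$ with $g_1^*(U_{\mathbf 1})=1$ in which each $g^*_c$ vanishes on all products $A_1\otimes\dots\otimes A_4$ having a factor in $\mathcal R$.*

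**PROOF.** Arrange the numbers $y_{\mathbf a,c}=g_c(U_{\mathbf a})$ in a sequence, sorted first by $\mathbf a$ and then by $c$. Put $\lambda_{\mathbf a}=\prod_i\mu_{a_ia_i}$. By Lemma 6(c), the value $g_c(V_{\mathbf a})$ is $\lambda_{\mathbf a}y_{\mathbf a,c}$ plus a non-negative integer combination of earlier terms. System (4) says precisely that this value is the next term of the sequence, if there is one. Append $g_9(V_{\mathbf N})$ as a final term.

The first term can thus be chosen freely, and it determines all others linearly. If it is one, all terms are positive integers, and the term following $y_{\mathbf a,c}$ is at least $\lambda_{\mathbf a}y_{\mathbf a,c}$. The final term $\rho$ therefore satisfies
$$\rho\ge\prod_{\mathbf a}\lambda_{\mathbf a}^9=\Big(\prod_{a=1}^N\mu_{aa}\Big)^{36N^3},$$
and Lemma 6(c) gives the stated bound.

The $U_{\mathbf a}$ form a basis of $W^{\otimes4}$, so this sequence defines nine linear functions on $W^{\otimes4}$. By Lemma 6(a), there is a linear projection $\psi$ of $\mathbf R^{s\times s}$ onto $W$ that vanishes on $\mathcal R$. Composing the nine functions with $\psi^{\otimes4}$ yields $g^*$. $\square$

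Next we divide the equations and the two end terms into fourteen families of product form. Family $b\in[14]$ consists of an index $c\in[9]$ and four lists of pairs of matrices. Choosing a pair $(A_i,B_i)$ from the $i$-th list for each $i$ produces the expression
$$g_{c+1}(B_1\otimes\dots\otimes B_4)-g_c(A_1\otimes\dots\otimes A_4),\tag{5}$$
where $g_{10}=g_1$. The families are as follows.

- For $b\le8$, let $c=b$. Each list consists of all pairs $(v_a,u_a)$.
- For $b=8+\ell$ with $\ell\in[4]$, let $c=9$. List $i$ consists of all $(v_a,u_a)$ if $i<\ell$, of all $(v_a,u_{a+1})$ with $a<N$ if $i=\ell$, and of $(v_N,u_1)$ if $i>\ell$.
- For $b=13$, let $c=9$. Each list consists of $(0,u_1)$.
- For $b=14$, let $c=8$. Each list consists of $(0,v_N)$.

In the second case, $\ell$ is the position that increases when passing from $\mathbf a$ to $\mathbf a^+$. Hence $g$ solves (4) if and only if all expressions of the first twelve families vanish. The last two families produce $g_1(U_{\mathbf 1})$ and $g_9(V_{\mathbf N})$, respectively. By repeating entries, we let every list have length exactly $N$.

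Now place the nine indices in the array
$$\begin{pmatrix}1&4&7\\8&2&5\\6&9&3\end{pmatrix},$$
and write $g_{r,r'}$ for the function whose index is in row $r$ and column $r'$. Cyclically consecutive indices share neither a row nor a column. So for each family $b$, there is a permutation $\sigma_b$ of $[3]$ using the positions of both $c$ and $c+1$, where $10$ is read as $1$.

Let $(A,B)$ be the $a$-th pair in list $i$ of family $b$. Define three matrices $D_r^{b,i,a}$, $r\in[3]$, as follows. If $r$ is the row of $c$, take $-A$ for $i=1$ and $A$ for $i>1$. If $r$ is the row of $c+1$, take $B$. For the remaining row, take $0$. The expressions (5) of family $b$ then become
$$\Phi_{b,\mathbf a}(g)=\sum_{r=1}^3g_{r,\sigma_b(r)}\Big(\bigotimes_{i=1}^4D_r^{b,i,a_i}\Big),\qquad\mathbf a\in[N]^4.\tag{6}$$
By Lemma 6(b), we can fix permutations $\theta_r^{b,i,a,0}$ and $\theta_r^{b,i,a,1}$ of $[s]$ with
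$$D_r^{b,i,a}=M(\theta_r^{b,i,a,1})-M(\theta_r^{b,i,a,0}),\qquad M(\theta_r^{b,i,a,0})\in\mathcal R.\tag{7}$$

### 4.3 The Graph

Given a large $n$, let $s$ be maximal with $3s^4+400s^3\le n$. The vertex set $X$ is the disjoint union of the following *classes*, where $i$ ranges over $[4]$:
$$T=[3],\qquad X_0=[3]\times[s]^4,\qquad X_i=[3]\times[s],$$
$$K=[14],\qquad Z_i=[N]\times\{0,1\},\qquad Y_i=X_i\times K\times Z_i.$$
These contain $3s^4+336sN+8N+12s+17\le n$ vertices. One further class of isolated vertices brings the total to $n$.

Join $(r,p)\in X_i$ to $r\in T$. Join $(r,p_1,\dots,p_4)\in X_0$ to $(r,p_i)\in X_i$ for each $i$. Join each vertex of $Y_i$ to its three components. The resulting graph has at most $4n$ edges. Let $G$ be its automorphism group.

Consider an automorphism that preserves every class. It acts on $T$ by some permutation $\sigma$, and hence on $X_i$ by
$$(r,p)\mapsto(\sigma(r),\pi_{r,i}(p))$$
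for certain permutations $\pi_{r,i}$ of $[s]$. On $X_0$ and $Y_i$ it acts componentwise, as these vertices are determined by their neighbors. Conversely, we obtain an automorphism from any choice of $\sigma$, of the $\pi_{r,i}$, and of permutations of $K$, of the $Z_i$, and of the isolated vertices.

For $x\in\mathbf R^{X^2}$, divide the submatrix on $X_0\times X_0$ into nine blocks $x^{r,r'}$ of size $s^4\times s^4$. In the matrix of the above automorphism, block $(r,\sigma(r))$ is $\bigotimes_iM(\pi_{r,i})$, and the other six blocks are zero.

Fix vertices $o\in K$ and $o_i\in Z_i$. The *code* of a class-preserving automorphism $\pi$ is the triple $(b,\mathbf a,\mathbf e)\in[14]\times[N]^4\times\{0,1\}^4$ given by $\pi(o)=b$ and $\pi(o_i)=(a_i,e_i)$. We call $\pi\in G$ *admissible* if it preserves the classes and its code satisfies
$$\sigma=\sigma_b\quad\text{and}\quad\pi_{r,i}=\theta_r^{b,i,a_i,e_i}\quad\text{for all }r,i.$$

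**Lemma 8** *There is a set $L\subseteq X^2$ such that $\pi\in G$ is admissible if and only if it uses no pair of $L$.*

**PROOF.** Let $L$ contain all pairs of vertices from different classes. Moreover, let it contain all pairs
$$\Big(\big((r,p),\,o,\,o_i\big),\ \big(y,\,b,\,(a,e)\big)\Big)\in Y_i^2\quad\text{with}\quad y\ne\big(\sigma_b(r),\theta_r^{b,i,a,e}(p)\big).$$
A class-preserving automorphism $\pi$ with code $(b,\mathbf a,\mathbf e)$ maps $((r,p),o,o_i)$ to $(\pi(r,p),b,(a_i,e_i))$. It therefore avoids these pairs exactly if it is admissible. $\square$

For every code, we single out one admissible element $\pi(b,\mathbf a,\mathbf e)$. On $K$ it exchanges $o$ and $b$, and on $Z_i$ it exchanges $o_i$ and $(a_i,e_i)$. It fixes the other vertices of these classes and all isolated vertices. Put
$$\pi_{\rm in}=\pi(13,\mathbf 1,\mathbf 1),\qquad\pi_{\rm out}=\pi(14,\mathbf 1,\mathbf 1).$$

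### 4.4 The Face

Call a code $(b,\mathbf a,\mathbf e)$ *exceptional* if $b\ge13$ and $\mathbf e=\mathbf 1$.

**Lemma 9** *The matrices of the admissible elements with non-exceptional codes are the vertices of a face $F$ of $P_G$. This face satisfies (3).*

**PROOF.** Take $g^*$ from Lemma 7 and define
$$f^*(x)=\sum_{r,r'}g^*_{r,r'}(x^{r,r'})+\Lambda\,x(L).$$
By Lemma 8, we can choose $\Lambda$ so large that $f^*$ is positive on all inadmissible members of $G$. For an admissible $\pi$ with code $(b,\mathbf a,\mathbf e)$, we have
$$f^*(\pi)=\sum_{r=1}^3g^*_{r,\sigma_b(r)}\Big(\bigotimes_{i=1}^4M(\theta_r^{b,i,a_i,e_i})\Big).$$
If some $e_i$ is zero, each product has a factor in $\mathcal R$, so $f^*(\pi)=0$. If $\mathbf e=\mathbf 1$, we expand by (7) and drop all terms with a factor in $\mathcal R$, obtaining $f^*(\pi)=\Phi_{b,\mathbf a}(g^*)$. This value is $0$ for $b\le12$, it is $1$ for $b=13$, and it is $\rho$ for $b=14$. Thus $f^*\ge0$ is valid for $P_G$ and defines the claimed face.

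Now let $f$ be any affine function vanishing on $F$. Let $g_{r,r'}$ be the restriction of its linear part to block $(r,r')$ of $X_0\times X_0$. For fixed $b$ and $\mathbf a$, consider
$$S=\sum_{\mathbf e\in\{0,1\}^4}(-1)^{e_1+\dots+e_4}M(\pi(b,\mathbf a,\mathbf e)).$$
On every class other than $X_0$, the action of $\pi(b,\mathbf a,\mathbf e)$ depends on at most one of the bits $e_i$. Hence $S$ vanishes outside $X_0\times X_0$. By (7), its block $(r,\sigma_b(r))$ equals
$$\bigotimes_{i=1}^4\big(-D_r^{b,i,a_i}\big)=\bigotimes_{i=1}^4D_r^{b,i,a_i},$$
and its other blocks are zero. The constant term of $f$ cancels in the alternating sum, so (6) gives
$$\Phi_{b,\mathbf a}(g)=\sum_{\mathbf e}(-1)^{e_1+\dots+e_4}f(\pi(b,\mathbf a,\mathbf e))=f(\pi(b,\mathbf a,\mathbf 1)).$$
The last step uses that $f$ vanishes on $F$. For $b\le12$ the right hand side is zero as well, so $g$ solves (4). For $b=13$ and $b=14$, we get $f(\pi_{\rm in})=g_1(U_{\mathbf 1})$ and $f(\pi_{\rm out})=g_9(V_{\mathbf N})$. Now (3) follows from Lemma 7. $\square$

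**PROOF of Theorem 4.** Suppose that $Q_t(G)=P_G$. The face $F$ is obtained by turning some of the defining inequalities of $Q_t(G)$ into equations. Since $M(\pi_{\rm in})\notin F$, one of them has a slack function $f$ that vanishes on $F$ but not at $\pi_{\rm in}$. By integrality, $f(\pi_{\rm in})\ge1$, so $f(\pi_{\rm out})\ge\rho>1$ by Lemma 9. A non-negativity constraint has slack at most one. The inequality is therefore a homomorphism constraint, and $t-1\ge\rho$. This shows $\tau(G)>\rho$.

Likewise, some facet of $P_G$ contains $F$ but not $M(\pi_{\rm in})$. Any integer inequality defining it has slack zero at the vertices of $F$ and slack at least $\rho$ at $\pi_{\rm out}$. Two permutation matrices differ in at most $2n$ entries, so some coefficient has absolute value at least $\rho/(2n)$.

It remains to estimate $\rho$. By the choice of $s$, we have $n=3s^4+O(s^3)$. Thus $s^2=(1-o(1))\sqrt{n/3}$ and $9N^4=(1-O(n^{-1/8}))\,n^2$. As $n^{-1/8}\log n$ tends to zero, Lemma 7 yields
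$$\frac{\rho}{2n}\ge\Big((1-o(1))\frac{\sqrt n}{256\sqrt3}\Big)^{n^2}.$$
Both claims follow from $256\sqrt3<444$. $\square$

## 5 Conclusion

In the worst case, a complete description of a permutation polytope needs homomorphism constraints of level $n^{n^2/2}\,2^{-O(n^2)}$. Passing to another class of integer inequalities in the same variables does not help, since a single facet can require coefficients with $(\tfrac12-o(1))\,n^2\log_2n$ bits. At the other end, exact separation is NP-hard at every fixed level $t\ge2$, which supports the use of heuristic separation in [4].

The groups of Theorem 4 are intransitive, although one orbit contains all but $O(n^{3/4})$ points. We do not know whether the same growth occurs for transitive groups, in particular for the alternating groups. Nor have we tried to optimize the constant $444$.
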